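\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, amsfonts}

\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newcommand{\ac}{_\mathrm{ac}}
\newcommand{\dc}{_\mathrm{dc}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Spectrum-Aware Asymptotic Gain: a Sharp Bode Bound\\with Application to Periodically Forced Lurie Networks}
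\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Bode diagram tells how a linear system scales a sine wave. We ask what it tells about the peak response to an arbitrary bounded input. For a stable linear system of order $n$ we prove that the asymptotic peak gain is at most $2n+1$ times the supremum of the Bode magnitude over the spectrum of the input. Nothing is assumed about the rest of the diagram or the shape of the spectrum, and the constant is sharp already for inputs of any one given period. Thus the classical comparison of peak and $H_\infty$ gains localizes to every closed set of frequencies without loss. We then consider networks of Lipschitz Lurie systems whose loop gain at the harmonics of a periodic forcing is at most $\kappa < 1$. The ripple of every solution with the forcing period is bounded by a multiple of a linear response. The multiple is independent of the network size if the nodes have identical linear parts. For arbitrary nodes of order $n$, a size-independent multiple exists if and only if $(2n+1)\kappa < 1$.
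\end{abstract}

\section{Introduction}

The \emph{asymptotic gain} (AG) of the input-to-state stability theory~\cite{sontag} converts a bound on the peak of the input into a bound on the eventual peak of the output. It is blind to frequency: a low-pass filter gets the same estimate whether the disturbance is slow or fast. Ponomarev, Gr\"oll, and Hagenmeyer~\cite{pag} proposed the \emph{period-aware asymptotic gain} (PAG) in order to give bandwidth and attenuation a rigorous meaning in terms of peaks. They compute the PAG of a linear system (see also~\cite{karafyllis}), place it between the Bode magnitude and the AG, and estimate it for nonlinear systems through linearization. Almost periodic inputs and periodically forced networks are left as open directions.

Behind this program lies a basic question. Suppose that the Bode magnitude is small at every frequency present in the input. \emph{Must the peak of the output be small?} For root-mean-square (RMS) values the answer comes from Parseval's identity. For peaks there is no such identity. The harmonics of a square wave are not absolutely summable, and the system may have arbitrarily high resonances right next to them.

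We answer the question with the best possible constant. If $G$ is a stable transfer matrix of order $n$, then the steady-state response $y$ to any bounded input $u$ with spectrum $\spec u$ obeys
\begin{equation}
    \label{eq: main}
    \norm{y}_\infty \leq (2n+1) \sup_{\omega \in \spec u} \norm{G(j\omega)} \, \norm{u}_\infty.
\end{equation}
Inequality~\eqref{eq: main} has two classical predecessors:
\begin{itemize}
    \item With the supremum taken over \emph{all} frequencies, it is the inequality of Boyd and Doyle~\cite{boydDoyle}. See~\cite{glover} and \cite[Sec.~4]{apkarian} for continuous time, where the idea of the proof is attributed to Gohberg. This form cannot express attenuation.
    \item For \emph{particular} operators and spectra there are the inequalities of Bernstein (differentiator, low-pass signals) and Bohr~\cite{bohr} (integrator, high-pass signals).
\end{itemize}
To our knowledge, the statement for all systems and all spectra is new. The key step is to replace $G$ with a non-causal filter that acts in the same way on $u$ but is small at \emph{every} frequency. We obtain it by applying to $G$ an averaging formula that Harris used to prove the Russo--Dye theorem~\cite{harris}.

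The same filter helps in the nonlinear case. Nonlinear Bode diagrams have been developed for harmonic inputs~\cite{pavlov} and for RMS gains under periodic inputs~\cite{krebbekxSRG,krebbekxIQC}. Peak bounds are derived in~\cite{krebbekxSRG} at the cost of a bound on the input's derivative. The usual passage from RMS to peak gains by exponential weighting~\cite{desoer,schwenkel} needs stability and involves the decay rate of the system. We assume an RMS small-gain condition \emph{only at the harmonics} of the forcing and bound the peaks of periodic solutions. No time constants or derivatives enter the estimate.

Section~\ref{se: gain} defines the gain under study. Inequality~\eqref{eq: main} and its sharpness are proved in Section~\ref{se: linear}. Lurie networks are treated in Section~\ref{se: nonlinear}, and Section~\ref{se: example} revisits the phase-locked loop of~\cite{pag} under non-periodic disturbances.

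\section{Preliminaries}
\label{se: preliminaries}

Vectors carry the Euclidean norm. For a matrix $M$, we write $\norm{M}$ for the induced norm, $\norm{M}_F$ for the Frobenius norm, and $M^*$ for the conjugate transpose.

Given a vector signal $u \in L^\infty(\bbR)$:
\begin{itemize}
    \item $\norm{u}_\infty = \esssup_t \norm{u(t)}$, and upper limits in time are also understood in the essential sense;
    \item $\rms_I u = \big(\abs{I}^{-1} \int_I \norm{u(t)}^2 \,\dif t\big)^{1/2}$ for an interval $I$;
    \item if $u$ is $T$-periodic then $u\dc$ is its mean and $u\ac = u - u\dc$;
    \item $u$ is \emph{half-wave symmetric} if $u(t + T/2) = -u(t)$;
    \item the \emph{spectrum} $\spec u$ is the support of the distributional Fourier transform $\hat u$.
\end{itemize}
We use the following standard facts \cite[Ch.~VI]{katznelson}. A frequency $\omega$ lies outside $\spec u$ if and only if $\psi * u = 0$ for some scalar Schwartz function $\psi$ with $\hat\psi(\omega) \neq 0$. Hence convolution with an integrable kernel does not enlarge the spectrum. Only the zero signal has empty spectrum. The bounded signals with spectrum in
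\begin{equation}
    E_T := \{2\pi k/T \colon k \in \bbZ,\ k \neq 0\}
\end{equation}
are the $T$-periodic signals with zero mean.

Given a complex matrix function $k \in L^1(\bbR)$:
\begin{itemize}
    \item $\hat k(\omega) = \int_\bbR k(t) \ee^{-j\omega t} \,\dif t$;
    \item a \emph{filter} with kernel $k$ is a map $Kv = K_\infty v + k * v$ with a constant matrix $K_\infty$; it need not be causal;
    \item the \emph{response} of the filter is $\hat K = K_\infty + \hat k$, and its $L^2$ gain is $\sup_\omega \norm{\hat K(\omega)}$;
    \item an \emph{envelope} of $k$ is a function $w$ that is non-decreasing for $t < 0$, non-increasing for $t > 0$, and satisfies $\norm{k(t)} \leq w(t)$ almost everywhere;
    \item $\norm{k}_\#$ is the integral of the least envelope $t \mapsto \esssup_{r \geq 1} \norm{k(rt)}$. This norm goes back to Beurling~\cite{beurling} and dominates the $L^1$ norm $\norm{k}_1$.
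\end{itemize}

\section{Spectrum-Aware Asymptotic Gain}
\label{se: gain}

\subsection{Definition}

Consider the system
\begin{equation}
    \label{eq: linear}
    \dot x = Ax + Bu, \quad y = Cx + Du
\end{equation}
where $x \in \bbR^n$, $u \in \bbR^m$, and $y \in \bbR^p$. Its transfer matrix is $G(s) = D + C(sI - A)^{-1}B$. Throughout, $E = -E$ is a non-empty closed set of frequencies. If $A$ has no eigenvalues in $jE$, then the \emph{Bode gain}
\begin{equation}
    \beta_E = \beta_E(G) := \sup_{\omega \in E} \norm{G(j\omega)}
\end{equation}
is finite. For $E = E_T$ we denote it by $\beta_T$.

\begin{definition}
    Let $A$ be Hurwitz. The \emph{spectrum-aware asymptotic gain} of~\eqref{eq: linear} is the least constant $\gamma_E$ such that
    \begin{equation}
        \limsup_{t \to \infty} \norm{y(t)} \leq \gamma_E \norm{u}_\infty
    \end{equation}
    for every $x(0)$ and every $u \in L^\infty(\bbR)$ with $\spec u \subset E$.
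\end{definition}

\subsection{Typical Spectra}

Different sets $E$ encode different knowledge of the input:
\begin{enumerate}
    \item $E = \bbR$ gives the slope of the classical AG;
    \item $E = E_T$ gives the AC component $\gamma\ac(T)$ of the exact PAG of~\cite{pag};
    \item $E = E_{T_1} \cup \dots \cup E_{T_r}$ covers sums of zero-mean periodic signals, whether or not the periods are commensurable;
    \item the closure of any countable set of frequencies covers the almost periodic signals composed of them;
    \item unions of intervals cover band-limited signals and signals with spectral gaps.
\end{enumerate}

\subsection{Can the rest of the diagram be ignored?}

One would like to cut off $G(j\omega)$ outside $E$ and apply the Boyd--Doyle inequality to what remains. However, a sharp cutoff has a non-integrable kernel, a smooth one brings in the geometry of $E$, and neither leaves a rational function. We shall therefore modify the \emph{values} of $G$ and make no reference to $E$. For a scalar system, the part of the Nyquist curve that lies outside a circle of radius $\beta$ is \emph{folded} inside by inversion. The folded response is not rational either, but it is an average of rational ones.

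\section{Linear Case}
\label{se: linear}

\subsection{Folding the Frequency Response}

The first lemma is a two-sided version of the Gramian argument of~\cite{boydDoyle,glover}. It treats two blocks of a matrix at once, which later saves a factor of two.

\begin{lemma}
    \label{le: blocks}
    Let $U$ be a proper complex transfer matrix of order at most $\nu$, partitioned into $2 \times 2$ blocks, with $\norm{U(j\omega)} \leq 1$ for almost all $\omega$. Then $U(j\omega)$ is the response of a filter whose kernel $h$ is continuous for $t \neq 0$ and satisfies
    \begin{equation}
        \norm{h_{12}}_\# + \norm{h_{21}}_\# \leq 2\nu.
    \end{equation}
\end{lemma}

\begin{proof}
    There are no imaginary poles, so $U - U(\infty)$ splits into a stable and an antistable part, of orders $\nu_+$ and $\nu_-$ with $\nu_+ + \nu_- \leq \nu$. They determine $h$ for $t > 0$ and $t < 0$, respectively.

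    For $t > 0$ write $h(t) = c\,\ee^{at} b$ using a minimal realization of the stable part with observability Gramian $I$. Then $a + a^* = -c^* c$, so $\norm{\ee^{at}} \leq 1$ for $t \geq 0$, and
    \begin{equation}
        \label{eq: obs}
        \int_0^\infty \norm{c\,\ee^{at}}_F^2 \,\dif t = \nu_+.
    \end{equation}
    An input $v \in L^2$ supported in $t < 0$ produces for $t > 0$ the output $c\,\ee^{at} \xi$ where $\xi = \int_0^\infty \ee^{a\tau} b\, v(-\tau) \,\dif\tau$. The $L^2(0,\infty)$ norm of this output is $\norm{\xi}$. Since the filter has $L^2$ gain at most $1$, the map $v \mapsto \xi$ is a contraction. Thus the controllability Gramian is at most $I$, and its trace is
    \begin{equation}
        \label{eq: ctr}
        \int_0^\infty \norm{\ee^{at} b}_F^2 \,\dif t \leq \nu_+.
    \end{equation}

    Let $c_1, c_2$ be the block rows of $c$ and $b_1, b_2$ the block columns of $b$. From $h_{il}(t) = (c_i \ee^{at/2})(\ee^{at/2} b_l)$ we get
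    \begin{equation}
        \norm{h_{il}(t)} \leq \tfrac12 \norm{c_i \ee^{at/2}}_F^2 + \tfrac12 \norm{\ee^{at/2} b_l}_F^2.
    \end{equation}
    The right-hand side is non-increasing in $t$ because $\norm{\ee^{at}} \leq 1$. Its sum over $(i,l) = (1,2)$ and $(2,1)$ equals
    \begin{equation}
        \tfrac12 \norm{c\,\ee^{at/2}}_F^2 + \tfrac12 \norm{\ee^{at/2} b}_F^2,
    \end{equation}
    which has integral at most $2\nu_+$ by~\eqref{eq: obs} and~\eqref{eq: ctr}. The same argument for $U(-s)$ bounds the contribution of $t < 0$ by $2\nu_-$.
\end{proof}

\begin{lemma}
    \label{le: folding}
    Let $G$ be the transfer matrix of~\eqref{eq: linear} with an arbitrary $A$. For every level $\beta > 0$ there is a filter $K$, with kernel $k$, such that:
    \begin{enumerate}
        \item $\hat K(\omega) = G(j\omega)$ whenever $j\omega$ is not an eigenvalue of $A$ and $\norm{G(j\omega)} \leq \beta$;
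        \item $\norm{\hat K(\omega)} \leq \beta$ for all $\omega$, and $\norm{K_\infty} \leq \min\{\beta, \norm{D}\}$;
        \item $\norm{k}_\# \leq 2n\beta$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    By scaling, assume $\beta = 1$. The transfer matrix
    \begin{equation}
        R(s) := \begin{bmatrix}
            0 & G(s) \\ G(-\bar s)^* & 0
        \end{bmatrix}
    \end{equation}
    has order at most $2n$. At $s = \infty$ and at the imaginary points other than poles, it is Hermitian with $\norm{R} = \norm{G}$.

    For $\zeta \neq \pm 1$ on the unit circle, put
    \begin{align}
        U_\zeta &:= (R + \zeta I)(I + \zeta R)^{-1} \notag \\
        &\phantom{:}= \bar\zeta I + (\zeta - \bar\zeta)(I + \zeta R)^{-1}.
    \end{align}
    As $\zeta$ is not real, $I + \zeta R(\infty)$ is invertible. Hence $U_\zeta$ is proper and of order at most $2n$. Moreover, $U_\zeta(j\omega)$ is unitary, \emph{however large $G(j\omega)$ is}, because $\abs{r + \zeta} = \abs{1 + \zeta r}$ for all real $r$. By Lemma~\ref{le: blocks}, the kernel $h^\zeta$ of $U_\zeta$ satisfies
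    \begin{equation}
        \label{eq: zeta bound}
        \norm{h^\zeta_{12}}_\# + \norm{h^\zeta_{21}}_\# \leq 4n.
    \end{equation}

    Now we average over $\zeta = \ee^{j\theta}$. For real $r$,
    \begin{equation}
        \phi(r) := \frac{1}{2\pi} \int_0^{2\pi} \frac{r + \zeta}{1 + \zeta r} \,\dif\theta
        = \begin{cases}
            r, & \abs{r} \leq 1, \\ 1/r, & \abs{r} > 1.
        \end{cases}
    \end{equation}
    Indeed, the integrand is analytic in $\zeta$ inside the circle if $\abs{r} < 1$, analytic outside it (including $\infty$) if $\abs{r} > 1$, and constant if $r = \pm 1$. By diagonalization, the average of $U_\zeta$ is $\phi(R)$ wherever $R$ is Hermitian.

    Let $k$ and $\tilde k$ be the averages of $h^\zeta_{12}$ and $h^\zeta_{21}$. To see that they are well defined, note that for $t \neq 0$ the value $h^\zeta(t)$ is the limit as $\delta \downarrow 0$ of
    \begin{equation}
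        \frac{1}{2\pi} \int_\bbR \big( U_\zeta(j\omega) - U_\zeta(\infty) \big) \ee^{j\omega t - \delta\omega^2} \,\dif\omega.
    \end{equation}
    It is therefore measurable in $(\zeta, t)$. So are the least envelopes, in which rational dilations suffice by continuity, and Fubini's theorem applies due to~\eqref{eq: zeta bound}. An average of envelopes is an envelope of the average, so
    \begin{equation}
        \label{eq: two kernels}
        \norm{k}_\# + \norm{\tilde k}_\# \leq 4n.
    \end{equation}
    The Fourier transforms of $k$ and $\tilde k$ are the off-diagonal blocks of the \emph{Hermitian} matrix $\phi(R(j\omega)) - \phi(R(\infty))$. Consequently, $\tilde k(t) = k(-t)^*$ almost everywhere. The two terms in~\eqref{eq: two kernels} are thus equal, which proves claim~3.

    Finally, let $K_\infty$ be the $(1,2)$ block of $\phi(R(\infty))$. Then $\hat K(\omega)$ is the $(1,2)$ block of $\phi(R(j\omega))$ away from the poles. Claim~1 holds because $\phi(R) = R$ when $\norm{R} \leq 1$. Claim~2 follows from $\abs{\phi(r)} \leq \min\{1, \abs{r}\}$ and the continuity of $\hat K$.
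\end{proof}

\subsection{Comparison of the Two Gains}

\begin{theorem}
    \label{th: linear}
    Suppose that $A$ has no eigenvalues in $jE$. If $x, u \in L^\infty(\bbR)$ satisfy~\eqref{eq: linear} and have spectra in $E$, then
    \begin{equation}
        \label{eq: linear bound}
        \norm{y}_\infty \leq \big( 2n\beta_E + \min\{\beta_E, \norm{D}\} \big) \norm{u}_\infty.
    \end{equation}
\end{theorem}

\begin{proof}
    Take $\beta > \beta_E$ and the filter $K$ of Lemma~\ref{le: folding}. We claim that $y = Ku$.

    Let $\Omega$ be the open set of $\omega$ for which $j\omega I - A$ is invertible and $\norm{G(j\omega)} < \beta$. It contains $E$. Given $\omega_0 \in E$, choose $\psi$ so that $\hat\psi$ is smooth, compactly supported in $\Omega$, and non-zero at $\omega_0$. Multiplying the distributional identity $(j\omega I - A)\hat x = B\hat u$ by the test function $\hat\psi(\omega)(j\omega I - A)^{-1}$, we find that $\psi * y = g * u$, where $g$ is the Schwartz function with
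    \begin{equation}
        \hat g(\omega) = \hat\psi(\omega) G(j\omega) = \hat\psi(\omega) \hat K(\omega).
    \end{equation}
    Hence $g = K_\infty \psi + k * \psi$ and $\psi * (y - Ku) = 0$. This shows that $\spec(y - Ku)$ does not meet $E$. It is also contained in $E$, so it is empty and $y = Ku$.

    Therefore $\norm{y}_\infty \leq (\norm{k}_1 + \norm{K_\infty}) \norm{u}_\infty$. Letting $\beta \downarrow \beta_E$ in the bounds of Lemma~\ref{le: folding} yields~\eqref{eq: linear bound}.
\end{proof}

\begin{corollary}
    \label{cor: linear}
    If $A$ is Hurwitz, then for every $E$
    \begin{equation}
        \label{eq: two-sided}
        \beta_E / \sqrt2 \leq \gamma_E \leq (2n+1)\beta_E.
    \end{equation}
    The factor $2n+1$ can be replaced with $2n$ if $D = 0$, and $\sqrt2$ with $1$ if $p = 1$. In particular, the PAG satisfies
    \begin{equation}
        \gamma\ac(T) \leq (2n+1) \sup_{k \geq 1} \norm{G(j2\pi k/T)}.
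    \end{equation}
\end{corollary}

\begin{proof}
    All solutions converge to the steady state $\int_0^\infty \ee^{A\tau} B u(t - \tau) \,\dif\tau$. Its spectrum lies in $\spec u$, so Theorem~\ref{th: linear} applies. For the lower bound take $u = \mathrm{Re}(\xi \ee^{j\omega t})$, where $\omega \in E$ and $\xi$ is a unit vector maximizing $\norm{G(j\omega)\xi}$ (real if $\omega = 0$). The steady-state output has RMS value at least $\norm{G(j\omega)}/\sqrt2$, and its peak is $\norm{G(j\omega)}$ if $p = 1$.
\end{proof}

\begin{remark}
    When $E$ is a band, bounds on $\beta_E$ are certified by the generalized Kalman--Yakubovich--Popov lemma~\cite{iwasaki}. Corollary~\ref{cor: linear} turns each such certificate into a peak bound.
\end{remark}

\begin{remark}
    Theorem~\ref{th: linear} does not require stability. For $G(s) = 1/s$ and $E = \{\abs{\omega} \geq \omega_0\}$ it gives Bohr's inequality with the constant $2/\omega_0$, the optimal one being $\pi/(2\omega_0)$.
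\end{remark}

\subsection{Sharpness}

We adapt to periodic inputs the classical example of an all-pass system with widely separated time constants~\cite{boydDoyle}. Let $P_\varepsilon(s) = 1/(1 + \varepsilon s)$ and
\begin{equation}
    \label{eq: allpass}
    \Theta_0 = 1, \quad \Theta_{i+1} = \Theta_i \, (2P_\varepsilon - 1),
\end{equation}
with a new $\varepsilon > 0$ at each step. Then $\Theta_i$ is stable, has order $i$, and $\abs{\Theta_i(j\omega)} \equiv 1$. Writing $\Theta_i = (-1)^i + H_i$, we have strictly proper $H_i$ with $H_0 = 0$ and
\begin{equation}
    \label{eq: recursion}
    H_{i+1} = H_i \, (2P_\varepsilon - 1) + 2(-1)^i P_\varepsilon.
\end{equation}

\begin{proposition}
    \label{pr: linear sharp}
    Let $n \geq 1$, $T > 0$, $\eta > 0$, and let $I$ be an open interval shorter than $T/2$. There are a system $\Theta_n$ and a half-wave symmetric $u$ with $\norm{u}_\infty = 1$, vanishing outside $I + \bbZ T/2$, such that the steady-state output exceeds $2n + 1 - \eta$ on a subinterval of $I$.
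\end{proposition}

\begin{proof}
    Let $h_i$ be the kernel of $H_i$. As $\varepsilon \to 0$, the kernel of the first term in~\eqref{eq: recursion} tends to $h_i$ in $L^1$. The kernel of the second has $L^1$ norm $2$ and concentrates at $t = 0$. Thus $\norm{h_{i+1}}_1 \to \norm{h_i}_1 + 2$, and we can achieve $\norm{h_n}_1 > 2n - \eta/2$.

    Shift time so that $[-\tau, \tau] \subset I$ for some $\tau > 0$. Reducing all time constants by a common factor preserves $\norm{h_n}_1$ and makes $\int_\tau^\infty \abs{h_n(t)} \,\dif t < \eta/4$. Put $u(t) = \sgn h_n(-t)$ on $[-\tau, 0)$ and $u = (-1)^n$ on $[0, \tau]$. Extend it by half-wave symmetry and by zero elsewhere. The continuous function $h_n * u$ exceeds $2n - \eta$ at $t = 0$, and the output on $[0, \tau]$ is $1 + h_n * u$.
\end{proof}

Hence $2n+1$ in~\eqref{eq: two-sided} cannot be lowered for any $E$ that contains the odd multiples of a positive frequency. This includes every $E_T$ and every high-pass band. For $D = 0$, the same construction with $\Theta_{n-1} P_\varepsilon$ shows that the best constant for these sets lies between $2n-1$ and $2n$.

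\section{Nonlinear Case}
\label{se: nonlinear}

\subsection{General Network}

Consider $N$ Lurie systems of order $n$:
\begin{subequations}
    \label{eq: network}
    \begin{align}
        \dot x_i &= A_i x_i + B_i u + F_i f_i(y, u), \\
        y_i &= C_i x_i + D_i u + J_i f_i(y, u)
    \end{align}
\end{subequations}
where $y = (y_1, \dots, y_N)$ and the $f_i$ are continuous. The case $N = 1$, $D_1 = 0$, $J_1 = 0$ is the control-Lurie system of~\cite{pag}. Let $G_i$ and $G_i^u$ be the transfer matrices of node $i$ from $f_i$ and from $u$ to $y_i$. Let $q$ be the number of \emph{distinct} matrices among $G_1, \dots, G_N$.

\begin{assumption}
    \label{as: Lipschitz}
    There are closed convex sets $\calY$, $\calV$ and constants $L_{il} \geq 0$, $L > 0$ with $\sum_l L_{il} \leq L$ such that
    \begin{equation}
        \norm{f_i(y, u) - f_i(\bar y, u)} \leq \sum\nolimits_l L_{il} \norm{y_l - \bar y_l}
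    \end{equation}
    for all $i$, all $y, \bar y \in \calY$, and all $u \in \calV$.
\end{assumption}

A solution is called \emph{admissible} if its input is bounded with values in $\calV$ and its output is locally bounded with values in $\calY$. For a loop gain $\kappa \in (0, 1)$ we write
\begin{equation}
    \label{eq: W}
    \sigma := \frac{1 + \kappa}{1 - \kappa}, \quad
    W := \sigma^2 \exp\big( 2qn\kappa\sigma^{3/2} \big).
\end{equation}

We start with a small-gain lemma whose gain condition concerns $L^2$ but whose conclusion concerns peaks. The peak gain of the loop may be far above $1$.

\begin{lemma}
    \label{le: small gain}
    Let $K_1, \dots, K_N$ be filters with $L^2$ gains at most $\kappa < 1$ whose kernels have a common envelope $w$ with finite integral $\lambda$. Suppose that $z_i, v_i \in L^\infty(\bbR)$ satisfy almost everywhere
    \begin{subequations}
        \begin{align}
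            \norm{z_i(t)} &\leq c + \norm{(K_i v_i)(t)}, \\
            \label{eq: coupling}
            \norm{v_i(t)} &\leq \sum\nolimits_l \alpha_{il} \norm{z_l(t)}
        \end{align}
    \end{subequations}
    where $c \geq 0$, $\alpha_{il} \geq 0$, and $\sum_l \alpha_{il} \leq 1$. Then
    \begin{equation}
        \max\nolimits_i \norm{z_i}_\infty \leq c\,\sigma \exp\big( \lambda\sigma^{3/2} \big).
    \end{equation}
\end{lemma}

\begin{proof}
    We descend from long time scales to short ones using the bounded non-increasing function
    \begin{equation}
        M(\ell) := \max_i \sup_{\abs{I} \geq \ell} \rms_I z_i, \quad \ell > 0.
    \end{equation}
    By~\eqref{eq: coupling}, $\rms_I v_i \leq M(\ell)$ whenever $\abs{I} \geq \ell$. Enlarging an interval by the factor $\sigma$ shows that
    \begin{equation}
        \label{eq: doubling}
        M(\ell) \leq \sqrt\sigma \, M(\sigma\ell).
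    \end{equation}

    For $\theta > 0$, let $r_\pm(\theta)$ be the length of the interval $\{\tau > 0 \colon w(\pm\tau) > \theta\}$. Let $\mu$ be the sum of the images of the two measures $r_\pm(\theta) \,\dif\theta$ under the respective maps $r_\pm$. It is a measure on $(0, \infty)$ of mass $\lambda$. The integral of $\norm{v_i}$ over an interval of length $r$ is at most $rM(r)$. Slicing $w$ into its level sets, we thus obtain for all $t$ and $\rho > 0$
    \begin{equation}
        \label{eq: tail}
        \int_{\abs{\tau} > \rho} \! w(\tau) \norm{v_i(t - \tau)} \,\dif\tau
        \leq \int_{r > \rho} \! M(r) \,\dif\mu(r).
    \end{equation}

    Take an interval $I$ with $\abs{I} \geq \sigma\rho$ and extend it by $\rho$ on both sides to get $I'$. Split $v_i$ into its parts inside and outside $I'$. By the $L^2$ bound, the inner part contributes to $\rms_I(K_i v_i)$ at most $\kappa\sqrt{1 + 2/\sigma}\, M(\sigma\rho)$, where
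    \begin{equation}
        \kappa\sqrt{1 + 2/\sigma} \leq \kappa(1 + 1/\sigma) = 1 - 1/\sigma.
    \end{equation}
    The response to the outer part is bounded on $I$ by~\eqref{eq: tail}. Taking the supremum over $I$ and $i$, rearranging, and using~\eqref{eq: doubling}, we arrive at
    \begin{equation}
        M(\sigma\rho) \leq \sigma c + \sigma^{3/2} \int_{r > \rho} M(\sigma r) \,\dif\mu(r).
    \end{equation}
    Iterate this inequality. The set $\{r_1 < \dots < r_k\}$ has product measure at most $\lambda^k / k!$ and $M$ is bounded, so $M \leq \sigma c \exp(\lambda\sigma^{3/2})$ everywhere. By Lebesgue's differentiation theorem, $M(\ell) \to \max_i \norm{z_i}_\infty$ as $\ell \to 0$.
\end{proof}

Now let the input and the solution be $T$-periodic. We compare the ripple of the output with the linear response obtained by freezing $y$ at its mean inside the nonlinearity:
\begin{equation}
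    d_i := G_i^u u\ac + G_i \big( f_i(y\dc, u) \big)\ac.
\end{equation}
Here the transfer matrices act harmonic by harmonic. Put
\begin{equation}
    Y := \max\nolimits_i \norm{(y_i)\ac}_\infty, \quad
    Y_0 := \max\nolimits_i \norm{d_i}_\infty.
\end{equation}

\begin{theorem}
    \label{th: periodic}
    Under Assumption~\ref{as: Lipschitz}, suppose that no $A_i$ has an eigenvalue in $jE_T$ and that
    \begin{equation}
        \label{eq: harmonic condition}
        L\beta_T(G_i) \leq \kappa < 1, \quad i = 1, \dots, N.
    \end{equation}
    Then every admissible $T$-periodic solution of~\eqref{eq: network} satisfies
    \begin{equation}
        \label{eq: ripple}
        \frac{Y_0}{1 + (2n+2)\kappa} \leq Y \leq W Y_0.
    \end{equation}
    If $(2n+1)\kappa < 1$ then, regardless of $q$, also
    \begin{equation}
        \label{eq: ripple heterogeneous}
        Y \leq \frac{\sigma Y_0}{1 - (2n+1)\kappa}.
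    \end{equation}
\end{theorem}

\begin{proof}
    Let $K_i$ be the filter of Lemma~\ref{le: folding} for $LG_i$ at level $\kappa$, the same filter being used for equal $G_i$. Its response equals $LG_i(j\omega)$ on $E_T$, and its peak gain is at most $(2n+1)\kappa$. Adding the least envelopes of the $q$ kernels gives a common envelope with $\lambda \leq 2qn\kappa$.

    Since $y\dc \in \calY$, the signals
    \begin{equation}
        z_i = (y_i)\ac, \quad v_i = \big( f_i(y, u) - f_i(y\dc, u) \big) / L
    \end{equation}
    satisfy~\eqref{eq: coupling} with $\alpha_{il} = L_{il}/L$. Comparing the Fourier coefficients in~\eqref{eq: network} gives
    \begin{equation}
        \label{eq: loop}
        z_i = d_i + K_i (v_i)\ac = d_i + K_i v_i - \hat K_i(0) (v_i)\dc.
    \end{equation}
    Let $S = \max_i \rms_{[0,T]} z_i$. Parseval's identity yields $S \leq Y_0 + \kappa S$. Hence $\norm{(v_i)\dc} \leq S \leq Y_0/(1 - \kappa)$ and
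    \begin{equation}
        \label{eq: offset}
        \norm{z_i - K_i v_i}_\infty \leq Y_0 + \frac{\kappa Y_0}{1 - \kappa} \leq \sigma Y_0.
    \end{equation}
    Lemma~\ref{le: small gain} with $c = \sigma Y_0$ gives $Y \leq W Y_0$. From~\eqref{eq: offset} we also have $Y \leq \sigma Y_0 + (2n+1)\kappa Y$, which is~\eqref{eq: ripple heterogeneous}. Finally, \eqref{eq: loop} implies $Y_0 \leq Y + (2n+1)\kappa Y + \kappa Y$.
\end{proof}

The next statement bounds the AC component of the nonlinear PAG by the Bode diagram of the linear part. Write $\beta^u = \max_i \beta_T(G_i^u)$.

\begin{corollary}
    \label{cor: nonlinear}
    In the setting of Theorem~\ref{th: periodic}, let every $f_i$ be Lipschitz in $u$ on $\calY \times \calV$ with constant $L_u$. Then
    \begin{equation}
        \label{eq: nonlinear PAG}
        Y \leq (2n+2) W \big( \beta^u + \kappa L_u / L \big) \norm{u\ac}_\infty.
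    \end{equation}
    Conversely, let $L_u = 0$, and suppose that all $T$-periodic inputs with a given mean and $\norm{u\ac}_\infty \leq a$ have admissible $T$-periodic solutions. Then the supremum of $Y$ over them is at least $\beta^u a / \big(\sqrt2 (1 + \kappa)\big)$.
\end{corollary}

\begin{proof}
    By Lemma~\ref{le: folding}, the first term of $d_i$ is bounded by $(2n+1)\beta^u \norm{u\ac}_\infty$. The second equals $K_i e - \hat K_i(0) e\dc$ with $e = \big(f_i(y\dc, u) - f_i(y\dc, u\dc)\big)/L$, so it is bounded by $(2n+2)\kappa (L_u/L) \norm{u\ac}_\infty$. This proves~\eqref{eq: nonlinear PAG}.

    If $L_u = 0$ then $d_i = G_i^u u\ac$, and~\eqref{eq: loop} gives $\rms_{[0,T]} d_i \leq (1 + \kappa) Y$. It remains to use the sine waves from the proof of Corollary~\ref{cor: linear}.
\end{proof}

\begin{remark}
    As in~\cite{pag}, the existence and attractivity of a periodic solution have to be established separately. The DC component reduces to a static problem: averaging~\eqref{eq: network} shows that the means solve the equilibrium equations for the input $u\dc$, with each $f_i$ offset by a constant of norm at most $LY + L_u \norm{u\ac}_\infty$.
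\end{remark}

With a non-periodic input, the nonlinearity can create arbitrarily slow beats. We then impose the loop condition at all frequencies. The forcing still enters only through its own spectrum.

\begin{theorem}
    \label{th: nonperiodic}
    Under Assumption~\ref{as: Lipschitz}, let $0 \in \calY$. Suppose that for all $i$ the matrix $A_i$ is Hurwitz, $f_i(0, \cdot) = 0$ on $\calV$, and $L\beta_\bbR(G_i) \leq \kappa < 1$. If $u \in L^\infty(\bbR)$ and $\spec u \subset E$, then every admissible solution on $[0, \infty)$ satisfies, for all $l$,
    \begin{equation}
        \limsup_{t \to \infty} \norm{y_l(t)} \leq (2n+1) W \max_i \beta_E(G_i^u) \, \norm{u}_\infty.
    \end{equation}
\end{theorem}

\begin{proof}
    Define $K_i$ as before. It now coincides with the causal filter $LG_i$. Put $v_i = f_i(y, u)/L$ for $t \geq 0$, and extend $y_i$ and $v_i$ by zero to $t < 0$. For $t \geq 0$ we have $y_i = d_i + e_i + K_i v_i$, where $d_i$ is the steady-state response of $G_i^u$ to $u$ and $e_i$ decays exponentially. By causality, Lemma~\ref{le: small gain} applies to $y_i$ and $v_i$ truncated to $[0, \tau]$, with $c$ independent of $\tau$. Hence these signals are bounded.

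    Next, let $\chi$ equal $0$ for $t \leq \tau$, equal $1$ for $t \geq 2\tau$, and be affine in between. As $\tau \to \infty$ we have $\norm{\chi e_i}_\infty \to 0$ and
    \begin{multline}
        \norm{\chi K_i v_i - K_i(\chi v_i)}_\infty \\
        \leq \norm{v_i}_\infty \int_\bbR \norm{k_i(t)} \min\{1, \abs{t}/\tau\} \,\dif t \to 0,
    \end{multline}
    where $k_i$ is the kernel of $K_i$. Apply Lemma~\ref{le: small gain} to $\chi y_i$ and $\chi v_i$ with $c = \max_i \norm{d_i}_\infty + o(1)$, and bound $d_i$ by Theorem~\ref{th: linear}.
\end{proof}

\subsection{Worst-Case Networks}

The constant $W$ is exponential in the order and depends on the diversity of the nodes. Neither feature can be removed from Theorem~\ref{th: periodic}. In the following examples the input multiplies the output, as it does in the phase-locked loop.

\begin{proposition}
    \label{pr: nonlinear sharp}
    Fix $n \geq 1$, $T > 0$, and $\kappa \in (0, 1)$. Over the systems and solutions covered by Theorem~\ref{th: periodic}, the supremum of $Y/Y_0$ is
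    \begin{enumerate}
        \item at least $\sigma^n / (1 - \kappa)$ for $N = 1$;
        \item at least $\sum_{i=0}^{N-1} \big( (2n+1)\kappa \big)^i$ for $N$ arbitrary nodes.
    \end{enumerate}
\end{proposition}

\begin{proof}
    The input components $u_0, u_1, \dots$ take values in $[-1, 1]$. The component $u_0$ is half-wave symmetric, and the others are $T/2$-periodic. All outputs will be half-wave symmetric, so that $y\dc = 0$ and $d_i = u_0$. We shall have $L = 1$ and $Y_0 = 1$.

    \emph{Claim 1.} With $\Theta_i$ from~\eqref{eq: allpass}, consider the loop
    \begin{equation}
        \label{eq: pump}
        y = u_0 + \kappa\Theta_i v, \quad v = u_1 y.
    \end{equation}
    Its right-hand side is a $\kappa$-contraction of the half-wave symmetric signals in $L^2(0, T)$, so it has a unique such solution. The signal $z = \kappa H_i v$ is continuous, and therefore $y$ is bounded. We show by induction that some value of $1 + z$ can be made arbitrarily close to $\sigma^i$. For $i = 0$ we have $z = 0$.

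    Given $\Theta_i$ and an input, shift time so that the value in question is $a = 1 + z(0)$. Pass to $\Theta_{i+1}$ with a small $\varepsilon$. Also reset the input on $[0, \sqrt\varepsilon]$ to
    \begin{equation}
        \label{eq: reset}
        u_0 = 1, \quad u_1 = (-1)^i,
    \end{equation}
    keeping the symmetries. Denote the new solution by $y^\varepsilon, v^\varepsilon$. As $\varepsilon \to 0$, the new contraction converges pointwise to the old one, so $y^\varepsilon \to y$ and $v^\varepsilon \to v$ in $L^2(0, T)$. Since $H_i$ is strictly proper,
    \begin{equation}
        \tilde z := \kappa H_i (2P_\varepsilon - 1) v^\varepsilon \to z \quad \text{uniformly.}
    \end{equation}
    By~\eqref{eq: recursion}, the new $z$ equals $\tilde z + 2\kappa\xi$ with $\xi = (-1)^i P_\varepsilon v^\varepsilon$. On $[0, \sqrt\varepsilon]$ the loop equation reads $(1 + \kappa) y^\varepsilon = 1 + \tilde z + 2\kappa\xi$, whence
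    \begin{equation}
        \varepsilon\dot\xi = y^\varepsilon - \xi = \frac{a + o(1)}{1 + \kappa} - \frac{\xi}{\sigma}.
    \end{equation}
    The Cauchy--Schwarz inequality gives $\xi(0) = O(\varepsilon^{-1/2})$, and this initial value is damped by the factor $\exp(-1/(\sigma\sqrt\varepsilon))$. Thus $\xi(\sqrt\varepsilon) \to a/(1 - \kappa)$. At $t = \sqrt\varepsilon$ we get $1 + \tilde z + 2\kappa\xi \to \sigma a$, which completes the induction.

    Having reached $i = n$, apply~\eqref{eq: reset} once more on a short interval, this time without changing $\Theta_n$. The change of $z$ is uniformly small, and $y = (1 + z)/(1 - \kappa)$ on that interval.

    \emph{Claim 2.} Let $u_0$ be the unit square wave. Consider the chain
    \begin{equation}
        y_1 = u_0, \quad y_{i+1} = u_0 + \kappa\Theta_n^{(i)} (u_i y_i).
    \end{equation}
    Suppose that $y_i \geq a > 0$ and $u_0 = 1$ on a short open interval $I$. For this $I$, Proposition~\ref{pr: linear sharp} provides a system $\Theta_n^{(i)}$ and a signal $\tilde u$. Put $u_i = a\tilde u / y_i$ on $I + \bbZ T/2$ and $u_i = 0$ elsewhere. Then $\abs{u_i} \leq 1$ and $u_i y_i = a\tilde u$. Hence $y_{i+1} \geq 1 + (2n + 1 - \eta)\kappa a$ on a subinterval of $I$. Start with $a = 1$, iterate, and let $\eta \to 0$.
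\end{proof}

Together with Theorem~\ref{th: periodic}, this determines when a bound on $Y/Y_0$ in terms of $n$ and $\kappa$ alone holds for networks of all sizes:
\begin{itemize}
    \item for \emph{identical} $G_i$, exactly when $\kappa < 1$, since the bound in claim~1 diverges as $\kappa \uparrow 1$;
    \item for \emph{arbitrary} $G_i$ of order $n$, exactly when $(2n+1)\kappa < 1$.
\end{itemize}
Moreover, $\sigma \geq \ee^{2\kappa}$, so the best constant for identical nodes lies between $\ee^{2n\kappa}$ and $\sigma^2 \ee^{2n\kappa\sigma^{3/2}}$. The growth rate in $n$ given by~\eqref{eq: W} is thus asymptotically exact for small $\kappa$.

\section{Example}
\label{se: example}

\subsection{The Phase-Locked Loop}

The phase error $y$ of the circuit studied in \cite[Sec.~VI]{pag} obeys $y = G\big(u_1 + f(y, u)\big)$, where $u \in \bbR^2$ is the relative voltage perturbation and
\begin{subequations}
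    \begin{align}
        G(s) &= \frac{\sqrt2\,\omega_c s + \omega_c^2}{s^2 + \sqrt2\,\omega_c s + \omega_c^2}, \quad
        \frac{\omega_c}{2\pi} = 10\,\mathrm{Hz}, \\
        f(y, u) &= y - \sin y + u_1(\cos y - 1) + u_2 \sin y.
    \end{align}
\end{subequations}
The impulse response is $\sqrt2\,\omega_c \ee^{-\tau} \cos\tau$ with $\tau = \omega_c t/\sqrt2$. Its $L^1$ norm, the classical gain of the linearization, is
\begin{equation}
    \gamma_\bbR = 1 + 1/\sinh(\pi/2) < 1.435.
\end{equation}

Let $\norm{u}_\infty \leq 0.1$ and let the loop start from rest. As long as $\abs{y} \leq 0.17$, we have
\begin{equation}
    \label{eq: pll sector}
    \abs{f(y, u)} \leq \big( y^2/6 + \norm{u} \big) \abs{y} \leq 0.105 \abs{y}
\end{equation}
and hence $\abs{y} \leq 0.1435/(1 - 0.1507) < 0.17$. By continuity, \eqref{eq: pll sector} holds for all $t \geq 0$.

\subsection{Spectrum-Aware Analysis}

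Suppose only that $u$ contains no frequencies below some $\omega_0 \geq \omega_c$. It may consist of any number of harmonics and interharmonics, or have no regularity at all. Since
\begin{equation}
    \abs{G(j\omega)}^2 = \frac{1 + 2(\omega/\omega_c)^2}{1 + (\omega/\omega_c)^4}
\end{equation}
decreases for $\omega \geq \omega_c$, we have $\beta_E = \abs{G(j\omega_0)}$. Corollary~\ref{cor: linear} with $n = 2$ and $D = 0$ gives $\gamma_E \leq 4\beta_E$. Here the loop is weak enough to be closed directly in the supremum norm, so by~\eqref{eq: pll sector}
\begin{equation}
    \limsup_{t \to \infty} \abs{y(t)} \leq \frac{4\beta_E \norm{u}_\infty}{1 - 0.1507}
    \leq 4.72 \, \abs{G(j\omega_0)} \, \norm{u}_\infty.
\end{equation}
For spectra above $100$\,Hz, $300$\,Hz, and $1$\,kHz, the nonlinear gain is therefore at most $0.67$, $0.23$, and $0.067$, respectively. The classical AG is about $1.4$. High-frequency attenuation of the peaks, shown in~\cite{pag} for periodic disturbances, thus needs only a gap in the spectrum.

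\section{Conclusions}

The Bode magnitude on a set of frequencies determines the worst-case asymptotic peak gain of a stable linear system over inputs with that spectrum, up to a factor between $1/\sqrt2$ and $2n+1$. The upper factor is sharp, and periodic, almost periodic, and irregular inputs are covered alike. For Lipschitz Lurie networks, a small-gain condition at the harmonics bounds the ripple of periodic solutions, with different exact thresholds of size independence for identical and for arbitrary nodes. Two constants remain to be found exactly. One is the linear constant for strictly proper systems, which lies between $2n-1$ and $2n$. The other is the nonlinear constant of a single node, for which our upper and lower bounds move far apart as $\kappa \to 1$.

\end{document}
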